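# Inclusive Choice Rules with Size Constraints: One Ranking for All Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A size-constrained choice rule selects at most $p$ alternatives so that the rejected ones are absorbed with maximum credibility $\sigma(p)$. An alternative selected for one budget may be rejected for a larger one. We study the cost of forbidding this.

For every reflexive valued relation and every $0<\varepsilon\le 1$, we construct a single ranking whose first $\lfloor(1+\varepsilon)p\rfloor$ alternatives absorb all others in $O(1/\varepsilon)$ steps of credibility at least $\sigma(p)$, for all $p$ at once. No transitivity is assumed. The order $1/\varepsilon$ is optimal when the guarantee is required for every $p\ge1$.

With $\log^*p+O(1/\varepsilon)$ steps, such a ranking can be computed in polynomial time. The iterated logarithm is unavoidable even for one budget, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For Łukasiewicz-transitive relations and exact budgets, the best factor that a ranking can guarantee on $1-\sigma(p)$ lies between 3 and 4.

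**Key-words:** Combinatorial optimization; Fuzzy preferences; Incremental algorithms; Location; Multiple Criteria Decision Aid.

**JEL classification:** C44

## 1 Introduction

Outranking methods for Multiple Criteria Decision Making summarize the comparisons within a set $X$ of $n$ alternatives by a reflexive valued relation $R:X\times X\to[0,1]$. The number $R(a,b)$ is the credibility of "$a$ is at least as good as $b$". For a decision-maker who can retain only $p$ alternatives, Alfandari [1] introduced

$$\mathrm{score}(A)=\min_{b\in X}\max_{a\in A}R(a,b),\qquad \sigma(p)=\max_{|A|\le p}\mathrm{score}(A).$$

His rule $C_p$ selects a smallest set of score $\sigma(p)$ and breaks ties through a $p$-median problem. He asked under which conditions this rule is *inclusive*, meaning that an alternative which can be selected with budget $p$ can still be selected with budget $p+1$.

The question matters because budgets are often revised after a selection has been announced. In that situation one wants nested choices, that is, the initial segments of one ranking. Nested optimal choices can fail to exist with three alternatives, so we ask how close a ranking can come to every $\sigma(p)$.

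For symmetric distances, this is the incremental $p$-center problem. The ordering of Gonzalez [9] is within a factor 2 of the optimum for every $p$. Kozma [11] studies the price of incrementality in that setting, and Brandstetter and Sinnl [4] give integer programs for nested centers. Without symmetry, the available tool is the doubling method of Chrobak, Kenyon, Noga and Young [5] and of Lin, Nagarajan, Rajaraman and Williamson [12]. It reaches score $\sigma(p)$ with $4p$ alternatives.

For a single budget and asymmetric distances, Panigrahy and Vishwanathan [13] and Archer [2] obtained approximation ratios $O(\log^*n)$ and $O(\log^*p)$. Chuzhoy et al. [6] proved a matching hardness result.

Outranking relations need not satisfy any triangle inequality: every reflexive valued relation arises from Electre III [3]. We therefore work with arbitrary relations and relax absorption as quasi-kernels do [8, 10]. A rejected alternative may be reached through a short chain of comparisons, each of credibility at least $\sigma(p)$.

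Our main result, Theorem 1, brings the size factor down from 4 to $1+\varepsilon$ with chains of length $O(1/\varepsilon)$, independently of $n$ and $p$. In polynomial time the length is $\log^*p+O(1/\varepsilon)$. Thus, for fixed $\varepsilon$, serving all budgets at once adds only a constant to the worst-case length that complexity already forces for one budget. To our knowledge, no bound on the length independent of $n$ was previously known for a size factor below 4.

The paper proceeds as follows. Section 2 defines inclusive rankings and shows which relaxations are necessary. Section 3 proves the main theorem and the corresponding hardness result. Section 4 returns to exact budgets, with and without transitivity. Section 5 states what remains open.

## 2 Inclusive rankings

The *$\lambda$-cut* of $R$ is the digraph on $X$ with an arc $a\to b$ whenever $R(a,b)\ge\lambda$. It has a loop at every vertex.

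**Definition 1.** A set $A$ *absorbs $X$ in $t$ steps* in a digraph if every alternative is reached from $A$ by a path of at most $t$ arcs. For $t=1$, we call $A$ *absorbing*.

Let $G_p$ be the $\sigma(p)$-cut, with $\sigma(p)=1$ for $p\ge n$, and let $d_p$ be its directed distance. We use two facts throughout:

$$G_1\supseteq G_2\supseteq\cdots,\qquad G_p\text{ has an absorbing set }O_p\text{ with }|O_p|\le p. \tag{1}$$

**Definition 2.** A ranking of $X$ is *$(\alpha,t)$-inclusive* if, for every $p\ge1$, its first $\min(n,\lfloor\alpha p\rfloor)$ alternatives absorb $X$ in $t$ steps in $G_p$. We write $\alpha(t)$ for the infimum of the $\alpha$ such that every reflexive valued relation has such a ranking.

Any sequence $A_1\subseteq A_2\subseteq\cdots$ defines a ranking: order the alternatives by their first appearance, and put the remaining ones last. The first $|A_p|$ alternatives then form $A_p$. It therefore suffices to construct nested sets.

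For a t-norm $T$, the relation $R$ is *$T$-transitive* if $R(a,c)\ge T(R(a,b),R(b,c))$ for all $a,b,c$. Only the strongest such condition guarantees nested optimal choices.

**Proposition 1.** *Every $T$-transitive relation has a $(1,1)$-inclusive ranking if and only if $T=\min$. For every other t-norm, $C_p$ fails to be inclusive on some $T$-transitive relation with three alternatives.*

*Proof.* If $R$ is min-transitive, each $G_p$ is a preorder. Call an equivalence class a source if no arc enters it. An absorbing set meets every source, and one representative from each source forms an absorbing set. Every source of $G_p$ contains a source of $G_{p+1}$. We can thus choose the representatives for $p$ among those for $p+1$, starting from $p=n$.

Now let $T\ne\min$. There are $y>z$ with $T(y,z)<z$. Otherwise monotonicity would give $T(x,x)\ge z$ for all $z<x$, and hence $T=\min$. Set

$$R(a,b)=y,\quad R(a,c)=T(y,z),\quad R(b,a)=R(b,c)=z,\quad R(c,a)=R(c,b)=0.$$

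This relation is $T$-transitive. Its unique optimal set is $\{b\}$ for $p=1$ and $\{a,c\}$ for $p=2$. □

The positive part concerns optimal scores, and not the $p$-median tie-break of $C_p$. The next proposition shows that, for general relations, longer chains alone do not suffice.

**Proposition 2.** *For every $t\ge1$, $\alpha(t)\ge1+1/(t+1)$. If the guarantee is required only for budgets above a given threshold, the size factor must still be at least $1+1/(t+1)^2$.*

*Proof.* Fix $1>\lambda_1>\dots>\lambda_{t+1}>0$. On $a_1,\dots,a_{t+2}$, set

$$R(a_j,a_i)=\lambda_j\qquad(j\le t+1,\ i\le j+1,\ i\ne j),$$

and give all other pairs of distinct alternatives credibility 0. Take $M$ disjoint copies, with credibility 0 between copies.

Put $p_j=M(t+2-j)$ for $1\le j\le t+1$. Selecting $a_j,a_{j+2},\dots,a_{t+2}$ in each copy shows that $\sigma(p_j)\ge\lambda_j$. A ranking therefore supplies sets $A_1\supseteq\dots\supseteq A_{t+1}$, where $A_j$ absorbs $X$ in $t$ steps in the $\lambda_j$-cut.

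Consider one copy. In the $\lambda_j$-cut, no other alternative has an arc to any of $a_{j+2},\dots,a_{t+2}$, and $a_{j+1}$ has no arc to another alternative. So $A_j$ contains $a_{j+2},\dots,a_{t+2}$ and at least one of $a_1,\dots,a_j$.

Suppose that it contains exactly $t+2-j$ alternatives of the copy, for every $j$. By inclusion, its member among $a_1,\dots,a_j$ is always $a_1$. Then $A_{t+1}$ contains only $a_1$ from this copy. But $a_1$ needs $t+1$ steps to reach $a_{t+2}$, a contradiction.

Each copy thus contributes an extra alternative for some $j$. Hence, for some $j$,

$$|A_j|\ge p_j+\lceil M/(t+1)\rceil,\qquad M\le p_j\le M(t+1).$$

Take $M=1$ for the first assertion and $M$ large for the second. □

With $M=1$, the example also shows that nested sets of the exact sizes may need $n-1$ steps.

## 3 Rankings for arbitrary relations

### 3.1 A first bound

We begin with an explicit bound, useful for small $t$. For $t=1$ it is the doubling method of [5, 12]. For the two steps of a quasi-kernel, it gives a size factor below 2.6.

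**Proposition 3.** $\alpha(t)\le (t+1)^{1+1/t}/t$.

*Proof.* Put $q=(t+1)^{1/t}$ and choose $J$ with $q^J\ge n$. For $0\le j\le J$, let layer $j$ be a copy of $O_{\lfloor q^j\rfloor}$. Give each node of layer $j<J$ a parent in layer $j+1$ that has an arc to it in $G_{\lfloor q^{j+1}\rfloor}$.

Scan the layers in increasing order. Mark a node if it is the top of a descending path of $t$ nodes whose other nodes are unmarked. Also mark all of layer $J$. Every node then has a marked ancestor, possibly itself, at most $t-1$ arcs away. Call the nearest one its representative. Let $A_j$ consist of the alternatives at the representatives of layers $0,\dots,j$.

These sets are nested, and $A_j$ absorbs $X$ in $t$ steps in $G_{\lfloor q^j\rfloor}$. At most $q^j$ of its representatives lie in layers $j$ and above. The others were marked because of pairwise disjoint paths, each meeting one of the layers $j-t,j-2t,\dots$. Consequently

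$$|A_j|\le \frac{q^j}{1-q^{-t}}=\frac{t+1}{t}\,q^j .$$

For budget $p\le n$, use the least $j$ with $q^j\ge p$, which satisfies $q^j<qp$. □

This bound is $1+O((\log t)/t)$, and its construction needs the optimal sets. The rest of the section removes both the logarithm and the need for those sets.

### 3.2 Central alternatives

Write $B_p(x,r)=\{a:d_p(a,x)\le r\}$. A *packing* of $G_p$ is a set in which no two members have a common in-neighbor. By (1), it has at most $p$ members. It remains a packing in every $G_q$ with $q\ge p$.

**Definition 3.** An alternative $v$ is *$k$-central on $[p,P]$* if, for every $q$ with $p\le q\le P$ and every arc $u\to v$ of $G_q$, we have $d_q(v,u)\le2k$.

This adapts the center-capturing vertices of [13] to a whole interval of budgets. The following dichotomy holds for the whole interval, although it uses only one absorbing set.

**Lemma 1.** *Let $p\le P$ and let $O$ be absorbing in $G_P$. For every $x$ and $k\ge1$, the ball $B_p(x,2k)$ contains either an alternative that is $k$-central on $[p,P]$, or $k$ members of $O$.*

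*Proof.* For each $u$, fix $o(u)\in O$ with $o(u)\to u$ in $G_P$. Suppose that the ball contains no $k$-central alternative, and put $o_1=o(x)$.

Given $o_i$ in the ball, with $i<k$, choose $q_i\in[p,P]$ and an arc $u_i\to o_i$ of $G_{q_i}$ such that

$$d_{q_i}(o_i,u_i)>2k. \tag{2}$$

Put $o_{i+1}=o(u_i)$. Inductively $d_p(o_i,x)\le2i-1$, so $o_1,\dots,o_k$ all lie in the ball.

Suppose $o_i=o_j$ with $i<j\le k$. Then

$$o_j\to u_{j-1}\to o_{j-1}\to\cdots\to u_i\to o_i$$

is a closed walk of fewer than $2k$ arcs. Choose $l\in\{i,\dots,j-1\}$ with $q_l$ smallest. The entire walk lies in $G_{q_l}$ and contains both $o_l$ and $u_l$, contradicting (2). The $o_i$ are therefore distinct. □

We also need the usual analysis of greedy covering [7], in the following form.

**Lemma 2.** *Suppose that each of $s$ subsets of $X$ contains $k$ members of a set $O$ with $|O|\le P$. Put $w=P/k$. Without knowing $O$, the greedy algorithm finds a set meeting all the subsets, of size at most*

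$$w\bigl(1+\ln\max(1,s/w)\bigr).$$

*Proof.* When $i$ subsets remain, some alternative meets at least $\max(1,i/w)$ of them. Share the unit cost of each selection among the subsets it newly meets. The total is at most $\sum_{i=1}^s\min(1,w/i)\le\int_0^s\min(1,w/x)\,dx$. □

### 3.3 The main construction

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every $0<\varepsilon\le1$ and every reflexive valued relation $R$.*

*(i) There is a ranking whose first $\min(n,\lfloor(1+\varepsilon)p\rfloor)$ alternatives absorb $X$ in $c/\varepsilon$ steps in $G_p$, for every $p\ge1$.*

*(ii) For rational $R$, a ranking with the same property and $\log^*p+c/\varepsilon$ steps can be computed in deterministic polynomial time.*

*In particular, with Propositions 2 and 3, $\alpha(t)=1+\Theta(1/t)$.*

Let $N$ be the least power of two with $N\ge n$. For $P=1,2,4,\dots,N$, *block $P$* consists of the integers $p$ with $P/2<p\le P$. Its first element is $P^-=\lfloor P/2\rfloor+1$. Both parts of the theorem follow from one proposition.

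**Proposition 4.** *Let $m\ge2$ be a power of two. Suppose that, for each block $P$, we are given a set $Q_P$ of at most $2P$ alternatives absorbing $X$ in $h_P$ steps in $G_P$. From these sets and the digraphs $G_p$, one can construct in polynomial time sets $A_1\subseteq\dots\subseteq A_N$ such that, for every $p$ in block $P$:*

- *$|A_p|\le p+156p/m$;*
- *$A_p$ absorbs $X$ in $h_P+41m+1$ steps in $G_p$.*

The idea is as follows. Most selected alternatives come from a packing of central alternatives, which respects the budget exactly. Their positions are provisional: when a new block begins, they move backwards along paths in order to become central again. Long moves are rare by Lemma 1, so the few that travel far can be left in place permanently.

*Proof.* We process the blocks in increasing order. Block $P$ receives a set $L$ of at most $P/2$ *markers*, each located at an alternative and carrying a number $D\ge0$. The first block receives none. Markers of different blocks are regarded as distinct objects, even when they have the same location.

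*Step 1: thinning.* Let $Y_1=Q_P\cup L$, so that $|Y_1|\le3P$. For $k=2,4,\dots,m$, we construct $Y_k$ with

$$|Y_k|\le3P/k. \tag{3}$$

For $y\in Y_{k/2}$, call a budget $p$ of the block *bad* if $B_p(y,2k)$ contains no alternative that is $k$-central on $[p,P]$. If $y$ has a bad budget, take the largest one. By Lemma 1, the corresponding ball contains $k$ members of $O_P$.

There are at most $6P/k$ such balls. Lemma 2 gives a set $Y_k$ meeting all of them, of size at most $(1+\ln6)P/k$. This proves (3). Balls grow when $p$ decreases, so $Y_k$ meets $B_p(y,2k)$ for *every* bad budget $p$ of $y$.

Now fix $y\in Y_1$ and a budget $p$ of the block. Move successively to members of $Y_2,Y_4,\dots$, stopping at a central alternative as soon as $p$ is not bad. Since $4+8+\dots+2k\le4k$, we obtain an alternative $z$ such that

$$
\begin{aligned}
&z\in Y_m\text{ and }d_p(z,y)\le4m,\quad\text{or}\\
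&z\text{ is }k\text{-central on }[p,P]\text{ and }d_p(z,y)\le4k,\text{ for some }k\in\{2,4,\dots,m\}.
\end{aligned}\tag{4}
$$

*Step 2: moving the markers.* Take $p=P^-$. For each $k$, and each $y\in Y_{k/2}$ for which $P^-$ is not bad, fix one $k$-central alternative in $B_{P^-}(y,2k)$. Call it a *candidate of order $k$*. There are at most $6P/k$ candidates of order $k$, and we use these fixed choices in (4).

Scan the candidates by increasing order. Keep one if it has no common in-neighbor in $G_{P^-}$ with a candidate already kept. The kept candidates form a packing $T^0$.

A rejected candidate of order $k$ shares an in-neighbor with a kept candidate of order at most $k$. By centrality, the latter reaches it within $2k+1$ steps. Fix one such kept candidate for each rejected candidate. A kept candidate is associated with itself.

Each marker $y\in L$ now receives a *successor* $s(y)$ and a *length* $\ell(y)$.

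- If (4) ends in $Y_m$, that alternative is $s(y)$. We call it *terminal* and put $\ell(y)=7m$.
- If (4) ends at a candidate of order $k$, then $s(y)$ is the associated kept candidate, and $\ell(y)=7k$.

In both cases,

$$d_{P^-}(s(y),y)\le\ell(y)\le7m. \tag{5}$$

For any real $\ell>0$, the number of non-terminal successors of markers with length greater than $\ell$ is at most

$$\sum_{\substack{k>\ell/7\\ k\text{ a power of }2}}\frac{6P}{k}\le\frac{84P}{\ell}. \tag{6}$$

*Step 3: completing the packing.* For $p=P^-,\dots,P$, extend the current packing, initially $T^0$, to a packing $T_p$ of $G_p$ that is maximal among the alternatives $m$-central on $[p,P]$. This is possible because both properties persist when $p$ increases. The sets $T_p$ are nested within the block, and

$$|T_p|\le p. \tag{7}$$

By maximality, every alternative that is $m$-central on $[p,P]$ shares an in-neighbor with a member of $T_p$. It is therefore reached from $T_p$ within $2m+1$ steps in $G_p$.

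*Step 4: retiring markers.* The members of $T_P$ are the markers of block $P$. For such a marker $z$, let $D(z)$ be the maximum of $D(y)+\ell(y)$ over the markers $y\in L$ with non-terminal successor $z$. Put $D(z)=0$ if there is no such marker. *Retire* $z$ if $D(z)>28m$, and pass all other markers to the next block. By (7), at most $P$ markers are passed on.

We claim that block $P$ retires at most $36P/m$ markers. A retired marker $z_0$ has a chain of predecessors $z_1,z_2,\dots$, where $z_j$ belongs to block $P/2^j$ and $s(z_{j+1})=z_j$, such that

$$\sum_{j\ge0}\ell(z_{j+1})>28m=\sum_{j\ge0}7m(3/4)^j.$$

Thus $\ell(z_{j+1})>7m(3/4)^j$ for some $j$. For this $j$, apply (6) in block $P/2^j$. The number of possibilities for $z_j$ is at most

$$\frac{84P/2^j}{7m(3/4)^j}=\frac{12P}{m}\left(\frac23\right)^j.$$

The marker $z_j$ determines $z_0$, by following successors. Summing over $j$ proves the claim.

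Let $F_P$ consist of this block's set $Y_m$ and the locations of its retired markers. By (3) and the claim, $|F_P|\le39P/m$.

*Step 5: the selected sets.* After all blocks have been processed, follow the successors of each marker $z$. Stop at a retired marker, a terminal successor, or a marker of the last block. Let $\varphi(z)$ be the alternative reached.

The lengths of all moves but the last sum to at most $28m$, because the last move starts at a marker that was not retired. The last move has length at most $7m$. If $z$ belongs to block $P$, all these moves use digraphs of later blocks, which are subgraphs of $G_P$. Hence, by (5),

$$d_P(\varphi(z),z)\le35m. \tag{8}$$

For $p$ in block $P$, define

$$A_p=\varphi(T_p)\cup F_1\cup F_2\cup F_4\cup\dots\cup F_P.$$

These sets are nested within each block. Consider the transition from block $P$ to block $2P$, and let $z\in T_P$. If $z$ is retired, then $\varphi(z)\in F_P$. If its successor is terminal, then $\varphi(z)\in F_{2P}$. Otherwise $\varphi(z)=\varphi(s(z))$ and $s(z)\in T_{P+1}$. Thus $A_P\subseteq A_{P+1}$.

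Since $P<2p$,

$$|A_p|\le p+78P/m\le p+156p/m.$$

Finally, work in $G_p$. Every alternative is reached from $Q_P$ within $h_P$ steps. By (4) and Step 3, every member of $Q_P$ is reached from $F_P\cup T_p$ within $6m+1$ steps. By (8), every member of $T_p$ is reached from $A_p$ within $35m$ steps. The total is $h_P+41m+1$.

All steps use only shortest paths and greedy selections. The sets $O_p$ appear only in the analysis. □

*Proof of Theorem 1(i).* Take $Q_P=O_P$ and $h_P=1$, and let $m$ be the least power of two with $m\ge156/\varepsilon$. □

### 3.4 Solving in polynomial time

To obtain the sets $Q_P$, we use the recursive covering of [13]. The dependence on $P$ rather than $n$ goes back to Archer [2]. Here $\log^*$ is taken in base 2.

**Lemma 3.** *If a digraph has an absorbing set of size at most $P$, one can find in polynomial time at most $2P$ alternatives absorbing $X$ in $\log^*P+O(1)$ steps.*

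*Proof.* Start with $Q=X$. Repeatedly replace $Q$ by a greedy set meeting the in-neighborhoods of its members. Each round adds one absorption step. By Lemma 2, the ratio $x=|Q|/P$ becomes at most $1+\ln\max(1,x)$.

This is at most $\log_2x$ when $x\ge10$, and three rounds take any ratio at most 10 below 2. Thus $\log^*n+3$ rounds suffice.

After two rounds, $|Q|\le P(1+\ln(1+\ln n))$. If the right-hand side exceeds $\log_2n$, then $\log^*n\le\log^*P+O(1)$, and we are done. Otherwise, perform the third round optimally, by dynamic programming over the at most $n$ subsets of $Q$. It returns at most $P$ alternatives. □

*Proof of Theorem 1(ii).* The remaining difficulty is that the values $\sigma(p)$ are unknown. We maintain entries $\lambda_1\le\dots\le\lambda_N$ of $R$ with $\lambda_p\ge\sigma(p)$. Initially all are equal to 1.

Run Lemma 3 and Proposition 4 on the $\lambda_p$-cuts, with $m$ as in part (i). During the run, check that Lemma 3 returns at most $2P$ alternatives within its prescribed number of rounds, and check (3) and (7). These are the only places where the existence of small absorbing sets is used. If all checks succeed, the conclusions hold in the $\lambda_p$-cuts, and hence in the larger digraphs $G_p$.

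Otherwise consider the first failed check. Put $q=P$ if it concerns Lemma 3 or (3), and $q=p$ if it concerns (7). Given the preceding checks, the failed bound follows from the existence of an absorbing set of size at most $q$ in the $\lambda_q$-cut. Its failure proves $\sigma(q)<\lambda_q$.

Since $\sigma(q)$ is an entry of $R$, we may lower $\lambda_q$ to the next smaller entry. Replace $\lambda_p$ by $\min(\lambda_p,\lambda_q)$ for $p<q$, and restart. The invariants are preserved, and there are at most $Nn^2$ restarts.

Finally, $\log^*P\le\log^*p+1$ for $p$ in block $P$. □

We now show that the iterated logarithm cannot be removed. In the *asymmetric $p$-center problem*, one selects $p$ of $n$ points to minimize the largest distance from the selected set to a point, where distances satisfy the directed triangle inequality. Chuzhoy et al. [6] proved that, for some constant $c_0$, this problem has no polynomial-time $(\log^*n-c_0)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. We check that extra alternatives do not circumvent their theorem.

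**Proposition 5.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, there is a constant $c_1$ such that no polynomial-time algorithm, given $R$ and $p$, always returns at most $2p$ alternatives absorbing $X$ in $\log^*n-c_1$ steps in $G_p$ for all large $n$. This holds even for crisp relations.*

*Proof.* Suppose that an algorithm returns at most $2p$ alternatives with $h(n)$ steps. Let $G$ be a digraph with an absorbing set $O$ of size at most $p$. Following the reduction phase of [13], we find at most $p$ alternatives with $h(n+1)+17$ steps.

Apply Definition 3 to the single digraph $G$. Take a maximal packing $T$ of 4-central alternatives, and let $Z$ be the set reached from $T$ within 9 steps. Then $Z$ contains every 4-central alternative.

Each member of $T$ has an in-neighbor in $O$, and these in-neighbors are distinct. By centrality, they and all their out-neighbors belong to $Z$. Let $O'$ be the rest of $O$, so that $|O'|\le p':=p-|T|$. If $p'=0$, then $Z=X$ and we return $T$.

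Otherwise add a root with arcs to all of $Z$. The root and $O'$ form an absorbing set. Apply the assumed algorithm with budget $p'+1$, and delete the root from its output. This gives $Q$ with $|Q|\le4p'$ such that $Q\cup Z$ absorbs $X$ in $h(n+1)$ steps.

Consider a member of $Q$ not reached from $Z$ within 8 steps. By Lemma 1, its ball of radius 8 contains four members of $O$, and they belong to $O'$. By Lemma 2, all such balls can be met with at most $(p'/4)(1+\ln16)<p'$ alternatives. Together with $T$, these absorb $X$ in $h(n+1)+17$ steps.

Apply this procedure to every distance-threshold digraph of an asymmetric $p$-center instance, and keep the best output of size at most $p$. This is an $(h(n+1)+17)$-approximation, so [6] applies. □

## 4 On exact budgets

### 4.1 Comparison with kernels

Theorem 1 also gives a rule that never exceeds the budget and has the interior stability of a kernel. Inclusiveness is then relaxed by bounding the number of alternatives ever selected.

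**Proposition 6.** *For every reflexive valued relation and every $0<\varepsilon\le1$, there are sets $K_1,\dots,K_n$ such that, for every $p$:*

1. *$|K_p|\le p$, and $R(a,b)<\sigma(p)$ for distinct $a,b\in K_p$;*
2. *$K_p$ absorbs $X$ in $c/\varepsilon+3$ steps in $G_p$;*
3. *$|K_1\cup\dots\cup K_p|\le(1+\varepsilon)p$.*

*Proof.* Take the initial segment for budget $p$ in Theorem 1(i). For each member of $O_p$, choose an alternative in this segment that reaches it within $c/\varepsilon$ steps. The resulting set $W$ has at most $p$ members and absorbs $X$ in $c/\varepsilon+1$ steps.

By the theorem of Chvátal and Lovász [8], every finite digraph, with loops ignored, has an independent set reaching every vertex within two steps. Let $K_p$ be such a set in the subgraph of $G_p$ induced by $W$. This gives the first two properties. The third holds because the initial segments are nested. □

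### 4.2 Łukasiewicz-transitive relations

Suppose now that $R$ is *L-transitive*, that is, $R(a,c)\ge R(a,b)+R(b,c)-1$. As observed in [1], this says that $1-R$ satisfies the directed triangle inequality. Absorption in $t$ steps in $G_p$ then implies

$$1-\mathrm{score}(A)\le t\,(1-\sigma(p)).$$

Theorem 1(ii) thus gives an incremental asymmetric $p$-center algorithm with at most $(1+\varepsilon)p$ centers and ratio $\log^*p+O(1/\varepsilon)$.

Under this assumption, nested sets of the exact sizes also have a constant guarantee. Let $\rho^*$ be the infimum of the $\rho$ such that every L-transitive relation has a ranking whose first $p$ alternatives $A_p$ satisfy

$$1-\mathrm{score}(A_p)\le\rho\,(1-\sigma(p))\qquad(1\le p\le n). \tag{9}$$

For symmetric relations, $\rho=2$ is attainable [9]. Asymmetry has a strictly higher price, even with unlimited computation.

**Theorem 2.** $3\le\rho^*\le4$.

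The upper bound is a direct application of doubling [5, 12]. The lower bound uses a recurrence of the kind found in online bidding [5].

*Proof. Upper bound.* Call $1-\mathrm{score}(A)$ the radius of $A$. For an integer $i\le0$, let $U_i$ be a smallest set of radius at most $2^i$. Choose $i_0$ so small that $U_{i_0}$ has radius 0, and put $V_{i_0}=U_{i_0}$.

Obtain $V_{i+1}\subseteq V_i$ by choosing, for each member of $U_{i+1}$, a member of $V_i$ that absorbs it with greatest credibility. Then $|V_i|\le|U_i|$. By the triangle inequality and induction, $V_i$ has radius at most $2^{i+1}$.

Rank $V_0$ first, then the rest of $V_{-1}$, and so on. If $\sigma(p)=1$, the first $p$ alternatives contain $V_{i_0}$. Otherwise choose $i$ with $2^{i-1}<1-\sigma(p)\le2^i$. The first $p$ alternatives contain $V_i$, whose radius is less than $4(1-\sigma(p))$.

*Lower bound.* Fix $1\le\rho<\beta<3$. Define

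$$r_1=1,\qquad S_0=0,\qquad S_j=r_1+\dots+r_j,\qquad r_{j+1}=\beta r_j-S_{j-1}.$$

As long as $S_j<\beta r_j$, we have $r_{j+1}>r_j$. Moreover, $x_j=S_j/r_j$ then satisfies

$$x_{j+1}=\frac{\beta+1}{\beta+1-x_j}\ge\frac{4}{\beta+1}\,x_j.$$

Since $\beta+1<4$, there is a first index $J$ with $S_J\ge\beta r_J$. We have $r_1<\dots<r_J$.

Let $X$ be the leaves of a complete binary tree of height $J$, ordered from left to right. A *class of height $j$* is the set of leaves of a subtree of height $j$. For $j\ge1$, its *center* is the last leaf of its left half. Draw arcs of length $r_j$ from this center to all leaves of the class.

Let $d$ be the shortest-path distance, infinite when no path exists, and put

$$R=1-\min\bigl(1,\ d/(\beta r_J)\bigr).$$

This relation is L-transitive. For $p_j=2^{J-j}$, the centers of height $j$ reach all of $X$ within distance $r_j$. A ranking satisfying (9) must therefore reach all of $X$ from $A_{p_j}$ within distance $\rho r_j$.

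Each leaf except the last is the center of exactly one class, and a path can leave a class only through its last leaf. Let $1\le j\le J$, and let $a$ be the first leaf of a class $C$ of height $j-1$. The smaller classes containing $a$ are all left halves. Thus a path from $a$ that leaves $C$ first uses distinct arcs of lengths $r_1,\dots,r_{j-1}$, and then an arc from the last leaf of $C$.

Suppose that this path reaches a class of height $j-1$, other than $C$, that is a left half.

- If $C$ is a right half, its last leaf has no outgoing arcs, or is the center of a class of height at least $j+1$.
- If $C$ is a left half, the path must also leave the class of height $j$ containing $C$. The last leaf of that class has no outgoing arcs, or is a center of height at least $j+1$.

Such a path is impossible for $j=J$. For $j<J$, its length is at least

$$S_{j-1}+r_{j+1}=\beta r_j>\rho r_j. \tag{10}$$

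We now prove by induction that $A_{p_j}$ consists of the first leaves of the classes of height $j$. This holds for $j=0$, since $A_{p_0}=X$. Assume it for $j-1$. By (10), the only member of $A_{p_{j-1}}$ that can reach a given left half of height $j-1$ within distance $\rho r_j$ is its own first leaf. Hence $A_{p_j}$ contains all these leaves, and there are exactly $p_j$ of them.

In particular, $A_1$ consists of the first leaf of $X$. Its distance to the right half of $X$ is at least $S_J\ge\beta r_J>\rho r_J$. This contradicts (9). □

## 5 Conclusion

Among t-norm transitivity conditions, only min-transitivity guarantees nested optimal choices. Nevertheless, every valued relation has one ranking that serves all budgets, with at most $\varepsilon p$ extra alternatives and $O(1/\varepsilon)$ absorption steps at the optimal credibility level. Computing such a ranking in polynomial time adds $\log^*p$ steps. Under the stated complexity assumption, an iterated logarithm is already necessary for one budget.

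Two questions are not settled here. First, the lower bound $1+1/(t+1)$ is attained at budgets $p\le t+1$. If only large budgets count, our results place the excess size factor between orders $1/t^2$ and $1/t$. Second, the exact constant $\rho^*\in[3,4]$ remains unknown. The constants in Theorem 1 have not been optimized, and Proposition 3 gives better bounds for small numbers of steps.
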